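\documentclass[11pt,letterpaper,abstract=true]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,mathtools,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dz}[1]{\lVert #1\rVert_{\Z}}

\title{Integer Cone Optimization with Many Types and Few Linking Rows, up to an Integrality Tolerance}
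\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integer cone optimization with convex costs is fixed-parameter tractable in the number $d$ of integer coordinates of a generator and the number $\tau$ of generator types. For unbounded $\tau$ it is NP-hard even when $d=1$. We show that, when few rows link the generators, an arbitrarily small integrality tolerance removes $\tau$ from the parameters.

The input consists of any number of rational polytopes with arbitrary coefficients, a binary-encoded generator count for each, and $r$ linking rows. Costs are convex polynomials in the integer coordinates plus linear terms in the continuous ones. For $0<\eps\le1/2$, our deterministic algorithm takes time
\[
(1/\eps)^{g(d,r)}\cdot|I|^{O(1)},\qquad g(d,r)=2^{O(dr\log(dr+1))}.
\]
It either reports that no integral solution exists, or returns generators that satisfy every linear constraint exactly and cost no more than the integral optimum. All but $O(dr)$ of them are integral, and their total $\ell_1$-distance from integrality is at most $\eps$.

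As a consequence, high-multiplicity makespan minimization and machine covering with $d$ job types and arbitrarily many types of unrelated machines can be solved with error $\eps\min\{p_{\max},\OPT\}$ in time $(1/\eps)^{g(d,d)}|I|^{O(1)}$. In the general problem, neither $d$ nor $r$ can be dropped from the parameters unless $\mathrm P=\mathrm{NP}$, and the exponent of $1/\eps$ cannot be made constant unless $\mathrm{FPT}=\mathrm W[1]$.
\end{abstract}

{\small\noindent\textbf{Keywords.} Integer cones, fixed-parameter tractability, integrality tolerance, high-multiplicity scheduling.}

\section{Introduction}\label{sec:intro}

In a high-multiplicity allocation problem, each machine, bin or agent receives an integer point of a polytope, called a \emph{generator}, and a few global constraints restrict the sum of these points. Recipients with the same polytope and cost form a \emph{type}. Goemans and Rothvoss~\cite{GR20} solved such problems in polynomial time when the dimension $d$ and the number $\tau$ of types are fixed. Koana and Kumabe~\cite{KK26} proved that bin packing is fixed-parameter tractable (FPT) in $d$. Jansen, Ohnesorge, and Schumacher~\cite{JOS26} then obtained running time $2^{\tau\log(\tau+1)2^{O(d)}}|I|^{O(1)}$ for general polytopes, convex costs, and any number of additional continuous coordinates. Here $|I|$ is the binary input length.

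These algorithms accept arbitrary coefficients but need few types. The theory of $n$-fold integer programming has the opposite restriction: it accepts many types but needs small coefficients~\cite{CEH21,KKL23}, at least in the local constraints~\cite{CKL24}. For exact algorithms one of the two restrictions is unavoidable. Subset Sum is the case $d=1$ with one type per item, and makespan minimization is NP-hard for six job types if the number of machine speeds is unbounded~\cite[Theorem~4.13]{KZ25}. We show that both restrictions can be lifted if a few generators may be very slightly fractional.

For each type $t\in[\tau]$ we are given a rational polytope $P^{(t)}\subseteq\R^{d+k}$, a count $m^{(t)}\in\Z_{\ge1}$ in binary, and a matrix $A^{(t)}\in\Q^{r\times(d+k)}$, where $d,r\ge1$. A generator $(x,u)\in P^{(t)}$, with $x\in\R^d$ and $u\in\R^k$, costs $f^{(t)}(x)+\langle c^{(t)},u\rangle$. The vector $c^{(t)}$ is rational. As in~\cite{JOS26}, $f^{(t)}$ is a densely encoded rational polynomial that is convex on the projection of $P^{(t)}$. There are $N=\sum_tm^{(t)}$ \emph{positions}, and $t(i)$ denotes the type of position $i$. Given a rational polyhedron $Q\subseteq\R^r$, we consider
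\begin{equation}\label{eq:main}\tag{$\clubsuit$}
\begin{aligned}
\min\quad&\sum_{i=1}^N\bigl(f^{(t(i))}(x_i)+\langle c^{(t(i))},u_i\rangle\bigr)\\
\text{s.t.}\quad&\sum_{i=1}^NA^{(t(i))}(x_i,u_i)\in Q,\qquad (x_i,u_i)\in P^{(t(i))}\quad(i\in[N]).
\end{aligned}
\end{equation}
A \emph{solution} is a tuple of generators satisfying these constraints. It is written as a list of generators with multiplicities. A generator is \emph{integral} if $x_i\in\Z^d$. We write $\OPT$ for the least cost of a solution all of whose generators are integral, with $\OPT=\infty$ if there is none. This is the problem of~\cite{JOS26} with prescribed counts. Variable counts are treated in Appendix~\ref{app:counts}.

\begin{theorem}\label{thm:main}
There is a function $g(d,r)=2^{O(dr\log(dr+1))}$ and a deterministic algorithm that, given an instance of~\eqref{eq:main} and a rational $\eps\in(0,1/2]$, runs in time
\[
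(1/\eps)^{g(d,r)}\cdot|I|^{O(1)}.
\]
It either correctly reports that no integral solution exists, or returns a solution of cost at most $\OPT$ in which at most $(r+1)(d+4)$ positions are non-integral and
\[
\sum_{i=1}^N\ \min_{\xi\in\Z^d}\norm{x_i-\xi}_1\le\eps.
\]
\end{theorem}

The exponent of $|I|$ is an absolute constant. The number of types, the number of continuous coordinates, the number of inequalities, and the sizes of all coefficients affect only this factor. Thus $1/\eps$ takes the place that the largest coefficient $\Delta$ has in exact $n$-fold algorithms. The theorem complements that of~\cite{JOS26}, which is exact and does not need $r$ as a parameter.

The closest earlier approximation results are those of Brinkop, Chen, Chen, Jansen, and Zhang~\cite{BCC26}, who keep integrality and relax the constraints. For integer programs with $r$ rows they obtain residual $\eps\Delta$ in time $2^{(r/\eps)^{O(r)}}|I|^{O(1)}$. For $n$-fold programs they require either nonnegative data, with a multiplicative violation, or bricks whose entries are bounded by a parameter. Dadush~\cite{Dad14} relaxes a convex body by scaling it, in time exponential in the total number of variables. Buchem, Rohwedder, Vredeveld, and Wiese~\cite{BRVW21} gave additive schemes for load balancing with arbitrary job sizes and few machine types, and~\cite{JOS26} made these schemes efficient.

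A bound on the distance to integrality is stronger than a bound on residuals. Rounding converts the former into the latter. In contrast, two almost parallel inequalities can be almost satisfied at a point far from the wedge they define. Table~\ref{tab:results} lists consequences of Theorem~\ref{thm:main}.

\begin{table}[htbp]
\caption{Consequences of Theorem~\ref{thm:main}. Each running time in the last column is $(1/\eps)^{g}|I|^{O(1)}$, where $g$ depends only on the stated parameters. In the last two rows our rounded point may exceed $\OPT$ by $\eps$ times the largest cost coefficient; the points of~\cite{BCC26} do not exceed $\OPT$.}
\label{tab:results}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{0.22\linewidth}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.32\linewidth}@{}}
\toprule
Problem&Known Algorithms&Our Result\\
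\midrule
Problem~\eqref{eq:main}&Exact, FPT in $d+\tau$~\cite{JOS26}&Tolerance $\eps$; parameters $d,r$\\
Unrelated machines, $d$ job types&Exact, FPT in $d+\tau$~\cite{JOS26} or in $d+p_{\max}$~\cite{KKL23,KZ25}&Error $\eps\min\{p_{\max},\OPT\}$; parameter $d$\\
Bounded integer programs with $r$ rows&Residual $\eps\Delta$, exponential in $1/\eps$~\cite{BCC26}&Residual $\eps\Delta$; parameter $r$\\
Bounded $n$-fold programs, $d$ variables per brick&Nonnegative data or small brick entries, at least exponential in $1/\eps$~\cite{BCC26}&Residual $\eps\Delta$ for any signs and bounds; parameters $d,r$\\
\bottomrule
\end{tabularx}
\end{table}

\begin{remark}[The form of the running time]\label{rem:lower}
Unless $\mathrm P=\mathrm{NP}$, neither $d$ nor $r$ can be omitted from the parameters, and the dependence on $\eps$ cannot be polynomial in $\log(1/\eps)$. Unless $\mathrm{FPT}=\mathrm W[1]$, no running time $F(d,r)(|I|/\eps)^{O(1)}$ is possible. The short reductions are in Appendix~\ref{app:lower}.
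\end{remark}

\subsection{Algorithmic Ideas}

We reduce Theorem~\ref{thm:main} to the following statement about sums of bounded vectors. Call a set a \emph{$D$-set} if it is a rational affine image of those points of a rational polytope at which at most $D$ specified coordinates are integers.

\begin{theorem}[Approximate Sums]\label{thm:sum}
Let $Y_1,\dots,Y_N\subseteq[-1,1]^R$ be $D$-sets, given by types with binary counts, and let $\sigma\in(0,1/2]$ be rational. In time $(1/\sigma)^{(R+D+1)^{O(1)}}|I|^{O(1)}$ one can deterministically either conclude that $0\notin Y_1+\dots+Y_N$, or find $y_i\in Y_i$ with $\norm{\sum_iy_i}_\infty\le\sigma$.
\end{theorem}

The reduction selects at most $r$ positions, the \emph{absorbers}, whose ranges of motion dominate those of all other positions. They can cancel a small error in the linking rows under two conditions. First, the correction must change their integer coordinates by an almost integral vector. This is a congruence on the error, as in Gomory's group relaxation~\cite{Gom69}, and we record it in additional coordinates of the sum. Second, the absorbers must have room to move in both directions.

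An integral solution need not provide this room, and moving it towards the centre of the relaxation makes every position fractional. Our Splitting Lemma shows that such a movement can be imitated by moving $O(dr)$ positions fractionally and every other position either all the way or not at all. The length of the step is independent of $N$.

For Theorem~\ref{thm:sum}, rounding each vector to precision $\sigma/N$ would give a dynamic program with $(N/\sigma)^{O(R)}$ states, and $N$ may be exponential in $|I|$. Instead, we guess a few congruences that describe the group generated by the frequent vectors of a solution. Vectors obeying these congruences can be handled by a linear program with $R$ integer variables, because a small reserve of positions repairs the rounding error. The few remaining vectors are found by a dynamic program, in a norm in which every solution has bounded total length.

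Several ingredients are borrowed. The use of the Steinitz lemma in integer programming is due to Eisenbrand and Weismantel~\cite{EW20}. Relaxing each brick to its integer hull follows~\cite{CEH21}. Reserves that repair a relaxed solution appear in the work of Rohwedder~\cite{Roh25} and of Chen, Mao, and Zhang~\cite{CMZ26}. Our norm comes from a Macbeath region~\cite{Mac52}, and the dynamic program trims its lists in the manner of knapsack approximation schemes~\cite{IK75}. From~\cite{JOS26} we take the pricing oracle for convex costs, the support bound, and the treatment of continuous coordinates by projection.

\subsection{An Application: Scheduling with Many Machine Types}

Suppose that there are $a_j$ jobs of type $j\in[d]$ and $m^{(t)}$ machines of type $t\in[\tau]$, with all numbers in binary. A job of type $j$ takes time $p^{(t)}_j\in\Q_{\ge0}$ on a machine of type $t$. Let $p_{\max}$ be the largest of these times.

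\begin{corollary}\label{cor:sched}
For rational $\eps\in(0,1/2]$, each of the following can be done in time $(1/\eps)^{g(d,d)}|I|^{O(1)}$.
\begin{enumerate}
\item Given a rational load interval for each machine type, either conclude that no schedule respects all intervals, or find a schedule whose violations, summed over all machines, are at most $\eps p_{\max}$.
\item Minimize the largest load, or maximize the smallest load, up to an additive error $\eps\min\{p_{\max},\OPT\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $P^{(t)}$ consist of all $x$ with $0\le x\le a$ whose load $\langle p^{(t)},x\rangle$ lies in the interval of type $t$. Take identity linking matrices, $Q=\{a\}$, and zero costs. Round the output of Theorem~\ref{thm:main} to the nearest integers. The rounded vectors are nonnegative. Their sum is an integer vector within distance $1/2$ of $a$, so it equals $a$. The loads change by at most $\eps p_{\max}$ in total. This proves the first claim.

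For the second, scale the times to integers. To test a makespan $T$, use the interval $[0,T]$ and impose $x_j=0$ whenever $p_j^{(t)}>T$. The test succeeds for every $T\ge\OPT$, and any success gives makespan at most $T+\eps\min\{p_{\max},T\}$. Bisection finds a successful integer $T$ such that $T-1$ fails or $T=0$. Hence $T\le\OPT$.

To test a smallest load $T$, use $[T,\infty)$ and replace every time by its minimum with $T$. This does not change which schedules reach $T$. Bisection finds a successful $T\ge\OPT$, and then all loads are at least $T-\eps\min\{p_{\max},T\}$. This expression is increasing in $T$.
\end{proof}

\section{Preliminaries}\label{sec:prelim}

Unless stated otherwise, $\norm\cdot$ is the maximum norm. We write $\dz{a}$ for the distance in this norm from $a$ to the nearest integer vector. For an indexed family of vectors we put $v(I)=\sum_{i\in I}v_i$.

We use Dirichlet's theorem in the following form: if $a\in\R^n$ and $1/\delta$ is a positive integer, then $\dz{qa}\le\delta$ for some integer $1\le q\le\delta^{-n}$. A \emph{maximum-volume basis} of a finite family is a basis of its span, chosen from the family, whose parallelepiped has the largest volume. By Cramer's rule, all members of the family have coordinates in $[-1,1]$ in such a basis.

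An \emph{oracle polytope} is a rational polytope given by a linear optimization oracle and a bound on the encoding length of its vertices. Optimization and separation are polynomially equivalent, and a given point can be written as a convex combination of vertices in oracle-polynomial time~\cite[Theorems~6.4.9 and~6.5.11]{GLS88}. Hence oracle polytopes are closed, with polynomial overhead, under products, rational affine images, convex hulls of unions, and intersections with one another or with explicit polyhedra.

One can also optimize over the points of an oracle polytope with $D$ specified integer coordinates, at an additional factor $2^{O(D\log(D+1))}$. To do so, project onto these coordinates, apply~\cite[Theorem~7.1.1]{Dad12}, lift the result, and bisect on the objective value; compare~\cite[Section~3.4]{JOS26}. From now on $D$-sets may be defined by oracle polytopes, and we prove Theorem~\ref{thm:sum} in this generality. The convex hull of a $D$-set is an oracle polytope. Each point of a $D$-set that we compute comes with a preimage. We nest these constructions only to constant depth, so the exponent of the input length remains an absolute constant.

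The following is a standard greedy form of a barycentric spanner~\cite{AK08}. Put $\alpha_R=1/(R2^{R+1})$.

\begin{lemma}[Spanner]\label{lem:spanner}
Given nonempty oracle polytopes $F_1,\dots,F_\tau\subseteq\R^R$, one can find in oracle-polynomial time $s\le R$ pairs $y_a^+,y_a^-\in F_{t_a}$ whose differences $g_a=y_a^+-y_a^-$ are linearly independent, such that every vector in $\bigcup_t(F_t-F_t)$ equals $\sum_ac_ag_a$ with $|c_a|\le2^R$. For a single polytope $F$ one can also find $o\in F$ with $o+\alpha_R(F-F)\subseteq F$.
\end{lemma}
\begin{proof}
Given $g_1,\dots,g_{a-1}$, compute a basis of the linear functionals vanishing on them. Stop if each is constant on every $F_t$. Otherwise take one that is not, say $\psi_a$, and let $g_a$ be a difference of vertices maximizing $\psi_a$ over $\bigcup_t(F_t-F_t)$. At termination every vector of this union has the form $\sum_ac_ag_a$. Applying $\psi_a$ gives $|c_a|\le1+\sum_{b>a}|c_b|$, so $|c_a|\le2^{s-a}$. For a single polytope, let $o$ be the average of the $2s$ points, or the only point of $F$ if $s=0$. Then $o+\sum_a\theta_ag_a\in F$ whenever all $|\theta_a|\le1/(2R)$.
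\end{proof}

\begin{lemma}[Shapley--Folkman; see~\cite{Sta69}]\label{lem:sf}
Suppose that each position carries an explicit convex combination of points of $\R^R$. The weights can be changed, keeping the total sum and introducing no new point at any position, so that all but $R$ positions carry a single point. This takes polynomial time even when groups of identical positions have binary counts.
\end{lemma}
\begin{proof}
Use one variable for the total weight of each point in each group. A basic solution of the group equations and the $R$ sum equations has at most $R$ more positive variables than there are groups. Assign the integer parts to whole positions. A group with $j$ positive variables has at most $j-1$ positions left, and these share its fractional parts equally.
\end{proof}

\begin{lemma}[Bundling]\label{lem:bundle}
Let $\norm\cdot$ be any norm on $\R^R$ and let $0<\rho\le1$. Let $(v_i)_{i\in X}$ be a finite family with $\norm{v_i}\le1$ and $\norm{v(X)}\le1$. Then $X$ can be partitioned into \emph{bundles} $S$ with $\norm{v(S)}\le\rho$ and a \emph{remainder} of at most $(5R/\rho)^R$ elements.
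\end{lemma}
\begin{proof}
By the Steinitz lemma~\cite{GS80}, vectors of norm at most one with sum zero can be ordered so that all prefix sums have norm at most $R$. Add $-v(X)$, apply this lemma, and delete the added vector. The prefix sums $s_0,\dots,s_{|X|}$ now have norm at most $R+1$.

Start at $j=0$. Let $j'\ge j$ be the last index with $\norm{s_{j'}-s_j}\le\rho$. Make the elements $j+1,\dots,j'$ a bundle. If $j'<|X|$, put element $j'+1$ in the remainder and start again at $j'+1$. The prefix sums at the starting indices are pairwise more than $\rho$ apart. Comparing volumes, there are at most $(1+2(R+1)/\rho)^R\le(5R/\rho)^R$ of them.
\end{proof}

\section{The Algorithm}\label{sec:algorithm}

We first treat a feasibility problem; costs return in Section~\ref{sec:cost}. Write $\pi(p)$ for the first $d$ coordinates of a point $p$, and call $p$ integral if $\pi(p)\in\Z^d$. Each position $i$ has an oracle polytope $H_i$ with integral vertices and a rational matrix $A_i$ with $r$ rows. Both depend only on the type of $i$. The system is
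\begin{equation}\label{eq:nf}
\sum_{i=1}^NA_ip_i=0,\qquad p_i\in H_i\quad(i\in[N]).
\end{equation}

\begin{proposition}\label{prop:feas}
For $\eps\in(0,1/2]$, using $(1/\eps)^{2^{O(dr\log(dr+1))}}|I|^{O(1)}$ steps and oracle calls, one can either conclude that~\eqref{eq:nf} has no integral solution, or find a solution with at most $r(d+4)$ non-integral positions whose total $\ell_1$-distance from integrality is at most $\eps$.
\end{proposition}

Sections~\ref{sec:absorbers}--\ref{sec:reduce} derive this proposition from Theorem~\ref{thm:sum}. Sections~\ref{sec:reserve}--\ref{sec:complete} prove that theorem.

\subsection{Choosing the Absorbers}\label{sec:absorbers}

Averaging within types preserves~\eqref{eq:nf}. Linear programming therefore either shows that there is no solution or finds a solution $o$ that is constant on each type.

Designate one position $i$ of each type $t$, and let $F_t$ be the set of values $A_ip_i$ over all solutions $p$. By symmetry, $F_t$ does not depend on the designated position. It is an oracle polytope, since all other positions can be averaged within their types. Lemma~\ref{lem:spanner} gives $s\le r$ positions $i_a$, not necessarily distinct, and pairs of solutions $p^{a,+},p^{a,-}$ realizing the points $y_a^\pm$. The positions in $B=\{i_1,\dots,i_s\}$ are the \emph{absorbers}. Put $h_a=2^r(p^{a,+}_{i_a}-p^{a,-}_{i_a})$, and for $y\in\R^s$ define the linear maps
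\[
(Ty)_i=\sum_{a:\,i_a=i}y_ah_a,\qquad
Gy=\sum_iA_i(Ty)_i,\qquad
\varphi(y)=\bigl(\pi((Ty)_i)\bigr)_{i\in B}.
\]
Thus adding $Ty$ to a tuple moves only the absorbers. It changes the linking sum by $Gy$ and their integer coordinates by $\varphi(y)$. By Lemma~\ref{lem:spanner}, $G$ is injective and
\begin{equation}\label{eq:dominate}
A_i(p_i-p_i')\in G[-1,1]^s\qquad\text{for all solutions $p,p'$ and all positions $i$.}
\end{equation}

A tuple $p\in\prod_iH_i$ is \emph{$\eta$-deep} if $p+Ty\in\prod_iH_i$ whenever $\norm y\le\eta$. This restricts each absorber separately to an intersection of $2^s$ translates of its polytope, and does not restrict the other positions. The average of the $2s$ solutions $p^{a,\pm}$ is $\alpha_r$-deep. If $s=0$, every solution is. Write the non-absorbers of such a solution as convex combinations of vertices, and apply Lemma~\ref{lem:sf} to their images under the $A_i$. We obtain an $\alpha_r$-deep solution $z$ and a set $E\supseteq B$ with $|E|\le2r$ such that $z_i$ is integral for all $i\notin E$.

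\subsection{Moving a Solution into the Interior}\label{sec:deep}

The next lemma imitates a small multiple of a sum by a subset sum and a few fractional terms. The fractional terms are fixed before the multiple $\omega$ is chosen. This order will let us choose $\omega$ by Dirichlet's theorem.

\begin{lemma}[Splitting]\label{lem:split}
Let $\norm\cdot$ be any norm on $\R^R$. Let $(v_i)_{i\in X}$ be a finite family with $\norm{v_i}\le1$ whose sum $w$ satisfies $\norm w\le1$. For $L\ge2$ put $K_0=(5RL)^{2(R+1)^{2R+1}}$. There are $K\in[2,K_0]$, a set $J\subseteq X$ with $|J|\le R$, and weights $\lambda_j\ge0$ with $\sum_{j\in J}\lambda_j\le K$ that have the following property. For every $\omega\in[1/(LK),1/K]$, some $I\subseteq X\setminus J$ satisfies
\[
\Bigl\lVert v(I)+\omega\sum_{j\in J}\lambda_jv_j-\omega w\Bigr\rVert\le\frac\omega L.
\]
\end{lemma}
\begin{proof}[Proof idea]
Bundle the vectors in $2R+1$ rounds of increasing coarseness. A linear dependence lets us omit one round. The earlier rounds are then fine enough to be treated as divisible, and the later ones contain few vectors. Appendix~\ref{app:split} contains the full proof.
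\end{proof}

\begin{lemma}[Deep Solutions]\label{lem:deep}
Let $1/\delta\ge2$ be an integer, $R=r(d+1)$, and $\beta=2r+R$. There is a number $\eta\in(0,\delta]$, computable from $d,r,\delta$ and satisfying $1/\eta\le(1/\delta)^{2^{O(R\log R)}}$, with the following property. If~\eqref{eq:nf} has an integral solution, then it has an $\eta$-deep solution $p$ with at most $\beta$ non-integral positions and $\dz{\pi(p_i)}\le3\delta$ for all $i$.
\end{lemma}
\begin{proof}
Set
\[
q_0=\delta^{-d(\beta+r)},\qquad L=8r^22^rq_0/\delta,\qquad \eta=\alpha_r/(2LK_0),
\]
with $K_0$ as in Lemma~\ref{lem:split}. Let $p^*$ be an integral solution. By~\eqref{eq:dominate} we can write $A_i(z_i-p_i^*)=Gy_i$ with $\norm{y_i}\le1$. Since $G$ is injective, $\sum_iy_i=0$.

For $i\notin E$ let $v_i=(y_i,\varphi(y_i)-\lfloor\varphi(y_i)\rfloor)$. Add dummy vectors, each with first block zero and second block the negative of a unit vector, until all entries of the second block of the total $w$ lie in $[0,1)$. The first block of $w$ is $-\sum_{i\in E}y_i$, so $\norm w\le2r$. Pad the vectors with zeros to dimension $R$, and apply Lemma~\ref{lem:split} in the norm $\norm\cdot/(2r)$. This gives $K$, $J$, and the weights $\lambda_j$.

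Let $F$ consist of $E$ and the non-dummy elements of $J$, so $|F|\le\beta$. Put $\lambda_i=1$ for $i\in E$ and $\bar y=\sum_{i\in F}\lambda_iy_i$. Dirichlet's theorem, applied to at most $d(\beta+r)$ numbers, gives an integer $1\le q\le q_0$ such that $\omega=q/(LK)$ satisfies
\begin{equation}\label{eq:dirichlet}
\dz{\omega\lambda_i\pi(z_i-p_i^*)}\le\delta\quad(i\in F),\qquad \dz{\omega\varphi(\bar y)}\le\delta.
\end{equation}
As $q_0\le L$, Lemma~\ref{lem:split} provides a set $I$ for this $\omega$. Let $I'$ be its non-dummy part. Define
\[
p_i'=\begin{cases}
z_i,&i\in I',\\
p_i^*+\omega\lambda_i(z_i-p_i^*),&i\in F,\\
p_i^*,&\text{otherwise.}
\end{cases}
\]
Since $\omega\lambda_i\le1$, we have $p_i'\in H_i$. All positions outside $F$ are integral. On the absorbers $p'$ equals $(1-\omega)p^*+\omega z$, so $p'$ is $\omega\alpha_r$-deep.

The linking sum of $p'$ is $Ge$, where $e=\sum_{i\in I'}y_i+\omega\bar y$. This vector $e$ is the first block of $v(I)+\omega\sum_{j\in J}\lambda_jv_j-\omega w$. Hence
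\[
\norm e\le2r\omega/L\le\omega\alpha_r/2.
\]
Consequently $p=p'-Te$ is a solution, and it is $(\omega\alpha_r/2)$-deep. Note that $\omega\alpha_r/2\ge\eta$.

It remains to examine the integer coordinates of the absorbers. The bound of Lemma~\ref{lem:split} also gives
\[
\norm{v(I)}\le\omega K+2r\omega+2r\omega/L\le5r\omega K\le5rq_0/L\le\delta.
\]
The second block of $v(I)$ differs from $\varphi(\sum_{i\in I'}y_i)$ by an integer vector. With~\eqref{eq:dirichlet} this yields $\dz{\varphi(e)}\le2\delta$. Since $B\subseteq F$, only positions in $F$ can be non-integral in $p$, and each satisfies $\dz{\pi(p_i)}\le3\delta$.
\end{proof}

\subsection{Reducing to an Approximate Sum}\label{sec:reduce}

\begin{proof}[Proof of Proposition~\ref{prop:feas}, assuming Theorem~\ref{thm:sum}]
Let $1/\delta=\lceil4dr(d+4)/\eps\rceil$, and take $\beta,\eta$ from Lemma~\ref{lem:deep}. Give every absorber a type of its own. For each position $i$, let $Y_i$ be the set of vectors $(y,\varphi(y)-\kappa,\chi)$ obtained from
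\begin{gather*}
p_i\in H_i,\qquad A_i(p_i-o_i)=Gy,\qquad\norm y\le1,\qquad \varphi(y)-\kappa\in[0,1]^{d|B|},\\
\norm{\pi(p_i)-\xi}\le3\delta\chi,\qquad \xi\in\Z^d,\quad\kappa\in\Z^{d|B|},\quad\chi\in\{0,1\}.
\end{gather*}
If $i$ is an absorber, also impose the condition for $\eta$-depth. Add $N$ dummy positions with the set $\{0\}\times\{0,-1\}^{d|B|}\times\{0\}$, and $\beta$ dummy positions with the set $\{0\}\times\{0\}\times\{0,-1\}$. All these sets are $O(dr)$-sets in a cube $[-1,1]^{O(dr)}$.

Suppose that an integral solution exists. By~\eqref{eq:dominate}, the solution of Lemma~\ref{lem:deep} defines a point of each $Y_i$, with $\sum_iy_i=0$ and $\sum_i\chi_i\le\beta$. The middle blocks sum to $-\sum_i\kappa_i$, an integer vector with entries in $[0,N]$. The dummy positions can therefore complete the sum to zero.

Apply Theorem~\ref{thm:sum} with $\sigma=\eta$. If it concludes that zero is not attainable, there is no integral solution. Otherwise its preimages form an $\eta$-deep tuple $p$ with linking sum $Ge$, where $e=\sum_iy_i$. The three blocks of the approximate sum give
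\[
\norm e\le\eta,\qquad\dz{\varphi(e)}\le\eta\le\delta,\qquad\sum_i\chi_i\le\beta.
\]
Return the solution $p-Te$. At most $\beta+r=r(d+4)$ of its positions are non-integral, and each is within $4\delta$ of integrality in the maximum norm. Their total $\ell_1$-distance is at most $4\delta dr(d+4)\le\eps$. The bound on $1/\eta$ gives the running time.
\end{proof}

\subsection{Setting Aside a Reserve}\label{sec:reserve}

We now prove Theorem~\ref{thm:sum}. The notation of Sections~\ref{sec:absorbers}--\ref{sec:reduce} is no longer in use.

If $0\notin\sum_i\conv Y_i$, we stop. Otherwise Lemma~\ref{lem:sf} gives points $z_i\in Y_i$ with $\norm{\sum_iz_i}\le2R$. Replace $Y_i$ by $(Y_i-z_i)/2$, splitting types where necessary. We may thus assume that
\[
0\in Y_i\subseteq[-1,1]^R\quad(i\in[N]),\qquad\text{and the target is a vector $w$ with }\norm w\le R.
\]
We call the elements of $Y_i$ \emph{moves}. After decreasing $\sigma$ by a constant factor, we may assume that $1/\sigma$ is an integer and that error $9\sigma$ suffices. A number is \emph{moderate} if it is computable from $R$ and $\sigma$ and is at most $(1/\sigma)^{(R+1)^{O(1)}}$.

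We need a quantitative Kronecker theorem whose bounds do not depend on the number of vectors.

\begin{lemma}[Few Congruences]\label{lem:kron}
There are moderate integers $K_1\ge2R$ and $1/\vartheta\ge4$ with the following property. For every finite $U\subseteq[-1,1]^R$ there are a matrix $V$ whose columns are linearly independent elements of $U$, an integer matrix $\Theta$ with at most $R$ rows and entries of absolute value at most $K_1$, and a set $U_0\subseteq U$ with $|U_0|\le K_1$, such that:
\begin{enumerate}
\item every $u\in U$ equals $Va$ for some $a$ with $\norm a\le1$ and $\dz{\Theta a}\le\vartheta$;
\item if $\norm a\le2R$ and $\dz{\Theta a}\le4R\vartheta$, then $\norm{Va-\sum_{u\in U_0}n_uu}\le\sigma$ for some integers $|n_u|\le K_1$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof idea]
The rows of $\Theta$ generate the low frequencies that are almost integral on $U$. A random integer combination of elements of $U$ suppresses every other low frequency. Appendix~\ref{app:kron} contains the full proof.
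\end{proof}

Put $\rho=\sigma/K_1^2$ and $\cG=\rho\Z^R\cap[-1,1]^R$. A \emph{labelled move} is a pair $(v,u)$, where $v$ is a move and $u\in\cG$ satisfies $\norm{v-u}\le\rho$. Consider a matrix $V$ with linearly independent columns in $\cG$, and an integer matrix $\Theta$ with entries bounded by $K_1$, padded with zero rows to $R$ rows. There are moderately many such pairs. A label $u$ is \emph{good} for $(V,\Theta)$ if $u=Va$ with $\norm a\le1$ and $\dz{\Theta a}\le\vartheta$. In that case let $\kappa(u)\in\Z^R$ be the integer vector nearest to $\Theta a$. We have $\norm{\kappa(u)}\le RK_1$. The label $0$ is always good.

\begin{lemma}[Reserve]\label{lem:reserve}
There are moderate integers $n_1,K_2$ for which one can compute moderately many \emph{guesses} $(X,V,\Theta,b)$, where $X$ is a set of at most $n_1$ positions and $b\in\Q^R$, with the following property. If $w\in\sum_iY_i$, then some guess is \emph{correct}, meaning that:
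\begin{enumerate}
\item the positions outside $X$ have labelled moves, all but at most $K_2$ of them with good labels, whose sum is within $2\sigma$ of $w-b$;
\item whenever $\norm a\le2R$ and $\dz{\Theta a}\le4R\vartheta$, the positions in $X$ have moves whose sum is within $3\sigma$ of $b+Va$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define the moderate integers
\[
n_1=2K_1|\cG|,\qquad n_2=\bigl(5Rn_1(R+K_1^2)/\sigma\bigr)^R,\qquad n_3=n_1(n_2+1),\qquad K_2=n_3|\cG|.
\]
Build $n_2+1$ disjoint sets of positions, the \emph{reserves}, greedily. For each reserve and each $u\in\cG$, add $2K_1$ unused positions that have a move with label $u$, provided that so many remain. The guesses combine each reserve $X$ with each pair $(V,\Theta)$ and each $b\in\rho\Z^R$ of norm at most $K_1^2$.

Let $w=\sum_iv_i$ with $v_i\in Y_i$, and fix a label for every $v_i$. Let $U$ be the set of labels used at least $n_3$ times. At most $n_3-2K_1$ positions are in use before any greedy step, so every step for a label in $U$ succeeds. Take $V,\Theta,U_0$ from Lemma~\ref{lem:kron} and put $b=K_1\sum_{u\in U_0}u$. All labels in $U$ are good, so at most $K_2$ of the $v_i$ have labels that are not good.

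For each $u\in U_0$ select $K_1$ positions whose move $v_i$ has label $u$, and let $W$ be the set of selected positions. Then $|W|\le K_1^2$ and $\norm{v(W)-b}\le K_1^2\rho=\sigma$. Apply Lemma~\ref{lem:bundle} to the positions outside $W$, in the norm $\norm\cdot/(R+K_1^2)$. We obtain bundles whose sums have maximum norm at most $\sigma/n_1$, and a remainder of at most $n_2$ positions. Some reserve $X$ avoids the remainder.

Assign the zero move, with label $0$, to all positions in $W$ and in the bundles that meet $X$. There are at most $n_1$ such bundles. All moves in $X$ are now zero, and the total is within $2\sigma$ of $w-b$. This proves the first property.

For the second, take the integers $n_u$ of Lemma~\ref{lem:kron}. For each $u\in U_0$, assign a move with label $u$ to $K_1+n_u$ of the $2K_1$ positions that were added to $X$ for $u$. Assign zero to the other positions of $X$. The sum is within $\sigma+2K_1^2\rho=3\sigma$ of $b+Va$.
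\end{proof}

\subsection{Selecting the Exceptional Moves}\label{sec:exceptional}

Fix a guess. We will allow convex combinations of good moves, but the other moves must be chosen outright. The two choices interact, since a position that takes an exceptional move loses its good moves. The following lemma handles this interaction. A \emph{choice} from sets $Z_1,\dots,Z_n$ consists of one point of each set.

\begin{lemma}[Short List]\label{lem:net}
Let $Z_1,\dots,Z_n\subseteq\R^{R'}$ each be a union of at most two $D$-sets, and put $\cK=\sum_i\conv Z_i$. Let $C$ be a rational polyhedron meeting $\cK$, and let $\omega_0\in(0,1/2]$. In time $(1/\omega_0)^{(R'+D+1)^{O(1)}}$ times a polynomial in $n$ and the input length, one can compute a point $c_0\in\cK\cap C$ and a list of choices with the following property. For every choice with sum $s^*\in C$, some listed choice has a sum $s'$ with
\[
c_0\pm(s^*-s')/\omega_0\in\cK.
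\]
\end{lemma}
\begin{proof}[Proof idea]
Take $c_0$ central in $\cK\cap C$. In the norm with unit ball $(\cK-c_0)\cap(c_0-\cK)$, every choice with sum in $C$ has bounded total distance from a fixed decomposition of $c_0$. A dynamic program with relative precision is therefore sufficient. Appendix~\ref{app:net} contains the full proof.
\end{proof}

For $i\notin X$ define the following subsets of $\R^R\times\R^R\times\R$, whose three blocks we denote by $v,\kappa,\chi$:
\begin{align*}
\Gamma_i&=\conv\{(v,\kappa(u),0):(v,u)\text{ is a labelled move of $i$ with a good label}\},\\
Z_i&=\Gamma_i\cup\bigl(Y_i\times\{0\}\times\{1\}\bigr).
\end{align*}
The set $\Gamma_i$ is an oracle polytope containing zero. Points of $Z_i$ with $\chi=1$ are \emph{exceptional}.

\begin{lemma}[Relaxed Solution]\label{lem:relaxed}
For a correct guess one can compute, within the time bound of Theorem~\ref{thm:sum}, points $q_i\in Z_i$ for $i\notin X$ whose sum $(v,\kappa,\chi)$ satisfies
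\begin{equation}\label{eq:relaxed}
\norm{v-(w-b)}\le3\sigma,\qquad\dz\kappa\le2\vartheta.
\end{equation}
\end{lemma}
\begin{proof}
If a type has $m>K_2$ positions outside $X$, keep $K_2$ of them. Merge the others into a single index, for which both $\Gamma_i$ and $Z_i$ are replaced by $(m-K_2)\Gamma_i$. At most $K_2+1$ indices per type remain. Apply Lemma~\ref{lem:net} with
\[
C=\{(v,\kappa,\chi):\norm{v-(w-b)}\le2\sigma,\ \chi\le K_2\},\qquad
\omega_0=\frac{\sigma\vartheta^{R+1}}{6RK_1K_2}.
\]
For each listed choice, fix its exceptional points, let every other index range over $\Gamma_i$, and test whether~\eqref{eq:relaxed} can be met. This is a mixed-integer program over an oracle polytope with $R$ integer variables. We show that one of these programs is feasible.

The first property of a correct guess gives a choice with sum $s^*\in C$ and $\kappa(s^*)\in\Z^R$. Here we permute positions within each type so that the exceptional points lie at unmerged indices. Let $(q_i')$ be the corresponding listed choice, and let $s'$ be its sum. By Dirichlet's theorem, some multiple $\omega$ of $\omega_0$ satisfies
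\[
\omega_0\le\omega\le\frac{\sigma\vartheta}{6RK_1K_2},\qquad\dz{\omega\,\kappa(c_0-s^*)}\le\vartheta.
\]
The point $\bar s=(1-\omega)s^*+\omega c_0$ lies in $C$, and $\dz{\kappa(\bar s)}\le\vartheta$. It can also be written as
\[
\bar s=(1-\omega)s'+\omega c,\qquad c=c_0+\frac{1-\omega}{\omega}(s^*-s').
\]
By Lemma~\ref{lem:net}, both $c$ and $2c_0-c$ lie in $\cK$. Since $\chi\ge0$ on $\cK$, we obtain $\chi(c)\le2\chi(c_0)\le2K_2$. For the same reason $|\chi(s^*)-\chi(s')|\le\omega_0K_2<1$. Hence at most $K_2$ of the $q_i'$ are exceptional.

Write $c=\sum_ic_i$ with $c_i=(1-\chi_i)g_i+\chi_ie_i$, where $g_i\in\Gamma_i$ and $e_i$ is a convex combination of exceptional points. For merged indices the second term is absent. We have $\sum_i\chi_i\le2K_2$. Put $q_i=q_i'$ if $q_i'$ is exceptional, and $q_i=(1-\omega)q_i'+\omega g_i\in\Gamma_i$ otherwise.

At an unmerged index all points of $\conv Z_i$ have norm at most $RK_1$. Thus $q_i$ differs from $(1-\omega)q_i'+\omega c_i$ by at most $2\omega RK_1$ in the first case, and by at most $2\omega\chi_iRK_1$ in the second. Therefore
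\[
\Bigl\lVert\sum_iq_i-\bar s\Bigr\rVert\le6\omega RK_1K_2\le\sigma\vartheta,
\]
which implies~\eqref{eq:relaxed}. Finally, the point computed for a merged index is divided equally among its positions.
\end{proof}

\subsection{Completing the Approximate Sum}\label{sec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Process every guess of Lemma~\ref{lem:reserve} as follows, abandoning it if a step is infeasible. Compute the points $q_i$ of Lemma~\ref{lem:relaxed}. Write each non-exceptional point as a convex combination of points $(v,\kappa(u),0)$, and apply Lemma~\ref{lem:sf} in $\R^{2R}$. All but at most $2R$ positions outside $X$ now have a single move. Give the remaining ones the zero move.

Next consider the at most $n_1$ positions of $X$. For each of them and each point of $(\sigma/n_1)\Z^R\cap[-1,1]^R$, find a move within $\sigma/n_1$ of that point if one exists. A dynamic program finds all sums of such grid points, one per position; there are moderately many. Select the sum closest to the part of $w$ that is still missing, and use the associated moves.

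We claim that for a correct guess the resulting error is at most $9\sigma$. The discarded combinations consist of good labelled moves $(v_j,Va_j)$ with weights $\theta_j\ge0$, where $\sum_j\theta_j\le2R$. Put $a=\sum_j\theta_ja_j$, so that $\norm a\le2R$. Every retained point has an integral $\kappa$-block. By~\eqref{eq:relaxed}, it follows that $\dz{\sum_j\theta_j\kappa(Va_j)}\le2\vartheta$. Hence
\[
\dz{\Theta a}\le2\vartheta+2R\vartheta\le4R\vartheta,\qquad
\Bigl\lVert Va-\sum_j\theta_jv_j\Bigr\rVert\le2R\rho\le\sigma.
\]
The moves chosen outside $X$ therefore sum to within $4\sigma$ of $w-b-Va$. By the second property of a correct guess, some moves in $X$ sum to within $3\sigma$ of $b+Va$. Together these give error at most $7\sigma$. Passing to grid points and back to moves adds at most $2\sigma$, which proves the claim.

Return any outcome with error at most $9\sigma$. If there is none, no guess was correct, and so $w\notin\sum_iY_i$. There are moderately many guesses, and $1/\omega_0$ is moderate. This gives the stated running time.
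\end{proof}

\subsection{Meeting the Optimal Cost}\label{sec:cost}

We use two results of~\cite{JOS26}. Their Integer Pricing lemma, applied to each of the $2^{d^2}$ residue classes, minimizes $f^{(t)}(x)$ plus any rational linear function over $P^{(t)}\cap(\Z^d\times\R^k)$ in time $2^{O(d^2\log(d+1))}$ times a polynomial. Their Support Bound lemma replaces an integral solution by one with at most $2^d$ distinct generators per type. It preserves the count and the sum of the generators of each type, and does not increase the total of the costs $f^{(t)}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute an integer $\Lambda$ of polynomial encoding length that exceeds the absolute value of each $f^{(t)}$ on its domain, of every total cost, and of every entry of a linking sum. Define
\[
H^{(t)}=\conv\{(x,u,\zeta):(x,u)\in P^{(t)},\ x\in\Z^d,\ f^{(t)}(x)\le\zeta\le\Lambda\}.
\]
This polytope has integral vertices of polynomial encoding length. To minimize a linear function over it, use Integer Pricing if the coefficient of $\zeta$ is positive. Otherwise set $\zeta=\Lambda$ and use Integer Pricing with zero cost. Thus $H^{(t)}$ is an oracle polytope. By convexity, each of its points satisfies $(x,u)\in P^{(t)}$ and $f^{(t)}(x)\le\zeta$.

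Fix a budget $\gamma$. Append the row $\zeta+\langle c^{(t)},u\rangle$ to each linking matrix. Add one position whose integer coordinates are zero and whose continuous coordinates range over $(Q\cap[-\Lambda,\Lambda]^r)\times[-\Lambda,\gamma]$. These coordinates enter the linking sum with a minus sign. We obtain a system~\eqref{eq:nf} with $r+1$ rows, which has an integral solution if $\OPT\le\gamma$. Proposition~\ref{prop:feas} therefore either proves $\OPT>\gamma$, or returns a solution of~\eqref{eq:main} with cost at most $\gamma$ and the required integrality properties.

Suppose that $\OPT$ is finite. Apply the Support Bound lemma to an optimal solution, and fix the resulting multiplicities and integer coordinates. What remains is a linear program of size $2^{O(d)}|I|^{O(1)}$ with value $\OPT$. Hence the denominator of $\OPT$ is at most a computable integer $q$ with $\log q\le2^{O(d)}|I|^{O(1)}$.

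If the budget $\Lambda$ fails, report that there is no integral solution. Otherwise bisect $[-\Lambda,\Lambda]$, maintaining a number $\gamma^-<\OPT$ and a returned solution of cost at most $\gamma^+$. Stop when $\gamma^+-\gamma^-<q^{-2}$. The interval $(\gamma^-,\gamma^+]$ contains at most one fraction with denominator at most $q$. If there is one, find it by continued fractions and test it as a budget. Return the cheapest solution found. If $\OPT>\gamma^+$, its cost is below $\OPT$. Otherwise the last budget equals $\OPT$ and its test succeeds. The number of tests and their encoding lengths are $2^{O(d)}|I|^{O(1)}$, which is absorbed in the claimed bound.
\end{proof}

\section{Declaration of Generative AI Use}
An AI system developed the results and wrote this paper, starting from~\cite{JOS26}. The proofs have not been independently refereed or machine-checked.

\appendix

\section{Applications and Limits}

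Throughout this appendix, $\eps\in(0,1/2]$ is rational.

\subsection{Programs with Few Rows and \texorpdfstring{$n$}{n}-Fold Programs}

\begin{corollary}\label{cor:nfold}
Consider the program
\[
\min\Bigl\{\sum_i\langle c_i,x_i\rangle:\ \sum_iA_ix_i=b_0,\quad B_ix_i\le b_i,\quad \ell_i\le x_i\le u_i,\quad x_i\in\Z^d\Bigr\}
\]
with rational data, finite integer bounds, and $r$ linking rows. Let $\Delta$ bound the absolute values of the entries of all $A_i$ and $B_i$. In time $(1/\eps)^{g(d,r)}|I|^{O(1)}$ one can either conclude that the program is infeasible, or find an integer point within the bounds that violates each row by at most $\eps\Delta$ and costs at most $\OPT+\eps\max_i\norm{c_i}$. All but $(r+1)(d+4)$ bricks satisfy their local rows exactly.
\end{corollary}
\begin{proof}
Round the output of Theorem~\ref{thm:main} to the nearest integers. This respects the integer bounds and changes only the non-integral bricks. It changes any linear function by at most $\eps$ times its largest absolute coefficient.
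\end{proof}

Programs with $r$ rows are the case $d=1$. For integral data and $\eps<1/\Delta$, the rounded point is exactly feasible. Theorem~\ref{thm:main} therefore also decides feasibility of huge $n$-fold programs in time $(2\Delta)^{g(d,r)}|I|^{O(1)}$, although the algorithm of~\cite{KKL23} is faster in that case.

\subsection{Variable Generator Counts}\label{app:counts}

In the general problem of~\cite{JOS26}, the counts are variables. They are constrained, together with the typewise sums, by a rational linear system. Some tolerance on the multiplicities is now necessary unless $\mathrm P=\mathrm{NP}$, because one-point polytopes encode Unbounded Subset Sum.

\begin{corollary}\label{cor:counts}
Consider the problem of~\cite{JOS26} with objective bounded below, and suppose that the matrix of all constraints on the typewise sums and counts has rank at most $r$. In time $(1/\eps)^{2^{O(dr\log(dr+1))}}|I|^{O(1)}$ one can either conclude that it is infeasible, or find a nonnegative combination of points $(x,u)$ of the polytopes that meets all these constraints and costs at most $\OPT$. All but $(r+1)(d+5)$ terms have an integer multiplicity $\lambda$ and an integral $x$. For the remaining terms, the vectors $(\lambda,\lambda x)$ have total $\ell_1$-distance at most $\eps$ from $\Z^{d+1}$.
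\end{corollary}
\begin{proof}
By the Uniform Multiplicity Bound lemma of~\cite{JOS26}, a feasible instance with objective bounded below has an optimal solution with at most $N_\star$ generators. The number $N_\star$ is computable and has encoding length $2^{O(d)}|I|^{O(1)}$. Give every type $N_\star$ positions. In Section~\ref{sec:cost}, replace $H^{(t)}$ by $\conv(\{0\}\cup(\{1\}\times H^{(t)}))$, with $d+1$ integer coordinates. A point $\lambda(1,x,u,\zeta)$ of this polytope stands for the generator $(x,u)$ with multiplicity $\lambda$, and $\lambda f^{(t)}(x)\le\lambda\zeta$. A rank factorization expresses the constraints through $r$ linking rows and a polyhedron in $\R^r$. The rest of the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

We justify Remark~\ref{rem:lower}. In each reduction all costs are zero, and rounding any output allowed by Theorem~\ref{thm:main} gives an integral solution. An algorithm with that guarantee thus decides feasibility exactly.

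\emph{The parameters $d$ and $r$.} Exact Cover asks for a binary vector $x$ with $Ax=\mathbf1$, where $A$ is a binary matrix. For $\eps=1/2$, rounding changes each row by at most $1/2$ and therefore preserves it. One type per variable gives an instance with $d=1$. Alternatively, a single position whose polytope contains all the rows gives an instance with $r=1$.

\emph{The dependence on $\eps$.} Subset Sum with items $a_t$ is the case $d=r=1$, $P^{(t)}=[0,1]$, $A^{(t)}=(a_t)$. Rounding is exact for $\eps=1/(2\max_ta_t)$, and $\log(1/\eps)$ is then polynomial in the input length.

\emph{The exponent of $1/\eps$.} Bin Packing with unary integer sizes $a_t$ is W[1]-hard in the number $r$ of bins~\cite{JKMS13}. Use one type per item, with $d=r$, the polytope $\{x\ge0:\sum_jx_j=1\}$, and $a_t$ times the identity as linking matrix. Let $Q$ express the integer capacities. For $\eps=1/(2\max_ta_t)$, rounding produces unit vectors and changes each load by at most $1/2$, so the capacities are respected. Here $1/\eps$ is polynomial in the unary input length.

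\section{Omitted Proofs}

\subsection{Splitting}\label{app:split}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $m=2R+1$. Define scales backwards by
\[
\rho_m=1,\qquad n_j=(5R/\rho_j)^R,\qquad\rho_{j-1}=\frac1{4RL^2n_j}.
\]
Then $\rho_{j-1}\le\rho_j/2$ and $n_{j-1}=(20R^2L^2n_j)^R$. It follows that
\[
2n_j\le2(20R^2L^2)^{R+R^2+\dots+R^m}\le K_0\qquad(j\in[m]).
\]

We construct sets $X=X_1\supseteq\dots\supseteq X_{m+1}$ and put $w_j=v(X_j\setminus X_{j+1})$. Let $\cB_1$ be the unit ball of the given norm. In round $j$, use the norm with unit ball
\[
\cB_j=\cB_1+\sum_{l<j}[-w_l,w_l].
\]
Every $v_i$ lies in $\cB_j$, and so does $v(X_j)=w-\sum_{l<j}w_l$. Lemma~\ref{lem:bundle} therefore partitions $X_j$ into bundles with sums in $\rho_j\cB_j$ and a remainder $X_{j+1}$ with $|X_{j+1}|\le n_j$.

Remove a maximum-volume basis from the family $w_1,\dots,w_m$, and then remove a maximum-volume basis of what is left. At least one index $\ell$ survives. The vector $w_\ell$ has coordinates in $[-1,1]$ in each of the two disjoint bases. Averaging the two representations gives $w_\ell=\sum_{j\ne\ell}\mu_jw_j$ with $|\mu_j|\le1/2$. Hence
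\[
w=\sum_{j<\ell}(1+\mu_j)w_j+w',\qquad w'=\sum_{j>\ell}(1+\mu_j)w_j+v(X_{m+1}).
\]
Put $K=2n_\ell$. The vector $w'$ is a nonnegative combination of the $v_i$ with $i\in X_{\ell+1}$, of total weight at most $K$. A basic solution of the linear program minimizing this weight gives $w'=\sum_{j\in J}\lambda_jv_j$, where $J\subseteq X_{\ell+1}$, $|J|\le R$, and $\sum_j\lambda_j\le K$.

Now let $\omega\in[1/(LK),1/K]$. It remains to approximate $\omega(w-w')$ by a union of bundles from the rounds before $\ell$. Such a union is disjoint from $J$. If $\ell=1$, take $I=\emptyset$. Otherwise
\begin{equation}\label{eq:scales}
R\sum_{j<\ell}\rho_j\le2R\rho_{\ell-1}=\frac1{L^2K}\le\frac\omega L\le\frac\omega2.
\end{equation}
Start with the coefficients $\theta_j=\omega(1+\mu_j)\in[\omega/2,3\omega/2]$, and process $j=\ell-1,\dots,1$ in this order.

Suppose that $\theta_j\in[0,1]$ when round $j$ is processed. Then $\theta_jw_j$ is a combination of the bundle sums of that round with coefficients in $[0,1]$. A vertex of the polytope of such coefficient vectors has at most $R$ fractional entries. Let $I_j$ be the union of the bundles whose entry is one. Then $\theta_jw_j-v(I_j)\in R\rho_j\cB_j$, that is,
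\[
\theta_jw_j=v(I_j)+e_j+\sum_{l<j}b_lw_l,\qquad\norm{e_j}\le R\rho_j,\quad|b_l|\le R\rho_j.
\]
Add $b_l$ to $\theta_l$ for each $l<j$. By~\eqref{eq:scales}, each coefficient changes by at most $\omega/2$ during the whole process. It thus stays in $[0,2\omega]\subseteq[0,1]$, as required.

For $I=\bigcup_{j<\ell}I_j$ we obtain $\omega(w-w')=v(I)+\sum_{j<\ell}e_j$. By~\eqref{eq:scales}, the last sum has norm at most $\omega/L$.
\end{proof}

\subsection{Few Congruences}\label{app:kron}

The second half of the proof uses the classical method of nonnegative trigonometric kernels; see~\cite{BJ32}.

\begin{proof}[Proof of Lemma~\ref{lem:kron}]
Choose an integer $\Omega=O((R/\sigma)^4)$ with
\begin{equation}\label{eq:cutoff}
\exp(-\Omega\sigma^2/R^2)<\tfrac12(2\Omega+1)^{-R}.
\end{equation}
Put $\Delta_0=(R^2\Omega)^R$ and $\vartheta=1/(16R^2\Delta_0)$. The number $\Delta_0$ bounds every determinant of order at most $R$ with entries of absolute value at most $R\Omega$.

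Let $V$ be a maximum-volume basis of $U$, with $s\le R$ columns. If $s=0$, there is nothing to prove. Otherwise pass to coordinates in this basis. Then $U\subseteq[-1,1]^s$, and $U$ contains the unit vectors. An error of $\sigma/R$ in these coordinates is an error of at most $\sigma$ in the original ones. Define the set of row vectors
\[
\Xi=\{\xi\in\Z^s:\norm\xi\le\Omega,\ \dz{\xi u}\le\vartheta/R\text{ for all }u\in U\}.
\]
Let the rows of $\Xi_0$ be a maximum-volume basis of $\Xi$. By the Hermite normal form, the lattice generated by $\Xi$ has a basis whose members have coordinates in $[0,1]$ with respect to $\Xi_0$. Take these members as the rows of $\Theta$. Its entries are integers of absolute value at most $R\Omega$.

\emph{First assertion.} Fix $u\in U$, and let $\kappa$ be the integer vector nearest to $\Xi_0u$, so that $\norm{\Xi_0u-\kappa}\le\vartheta/R$. Write any $\xi\in\Xi$ as $c\,\Xi_0$. Then $\norm c\le1$, and by Cramer's rule the entries of $c$ have a common denominator at most $\Delta_0$. Moreover,
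\[
\dz{c\kappa}\le\dz{\xi u}+\vartheta\le2\vartheta<1/\Delta_0,
\]
so $c\kappa$ is an integer. By additivity, $c\kappa$ is an integer for every vector $c\,\Xi_0$ of the lattice generated by $\Xi$. Applying this to the rows of $\Theta$ gives $\dz{\Theta u}\le\vartheta$.

\emph{Second assertion.} Let $\norm a\le2R$ and $\dz{\Theta a}\le4R\vartheta$. Each $\xi\in\Xi$ is an integer combination of the rows of $\Theta$. By Cramer's rule its coefficients have absolute value at most $\Delta_0$. Therefore $\dz{\xi a}\le4R^2\Delta_0\vartheta=1/4$, and
\begin{equation}\label{eq:cos}
\cos(2\pi\xi a)\ge0\qquad(\xi\in\Xi).
\end{equation}
For each $\xi\in\Z^s\setminus\Xi$ with $\norm\xi\le\Omega$, choose a witness $u\in U$ with $\dz{\xi u}>\vartheta/R$. Let $U_0$ consist of these witnesses and the unit vectors. This set does not depend on $a$, and $|U_0|\le(2\Omega+1)^R+R$.

Put $n_0=R(2\Omega+1)^R/\vartheta$. Let $S=\sum_{u\in U_0}(j_u-j_u')u$, where all $j_u,j_u'$ are independent and uniform in $[n_0]$. For $\xi\in\Z^s$,
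\[
\psi(\xi):=\mathbb E\,e^{2\pi\mathrm i\xi S}=\prod_{u\in U_0}\Bigl|\frac1{n_0}\sum_{j=1}^{n_0}e^{2\pi\mathrm ij\xi u}\Bigr|^2\in[0,1].
\]
If $\norm\xi\le\Omega$ and $\xi\notin\Xi$, the geometric sum for its witness gives $\psi(\xi)\le R/(2n_0\vartheta)=\frac12(2\Omega+1)^{-R}$.

Consider the kernel
\[
\Phi(x)=\prod_{l=1}^s\cos^{2\Omega}(\pi x_l)=\sum_{\norm\xi\le\Omega}\phi_\xi e^{2\pi\mathrm i\xi x}.
\]
By the binomial theorem, its coefficients are nonnegative and sum to one, and $\phi_0$ is the largest. Thus $\phi_0\ge(2\Omega+1)^{-R}$. Using~\eqref{eq:cos}, we obtain
\[
\mathbb E\,\Phi(S-a)=\sum_{\norm\xi\le\Omega}\phi_\xi\psi(\xi)\cos(2\pi\xi a)\ge\phi_0-\tfrac12(2\Omega+1)^{-R}\ge\tfrac12(2\Omega+1)^{-R}.
\]
On the other hand, $\Phi(x)\le\exp(-\Omega\dz x^2)$. By~\eqref{eq:cutoff}, some outcome satisfies $\dz{S-a}\le\sigma/R$. Subtract from $S$ the integer vector nearest to $S-a$, using the unit vectors in $U_0$. The result is an integer combination of $U_0$ within $\sigma/R$ of $a$. Its coefficients have absolute value at most $n_0(|U_0|+1)+2R+1$. All the bounds obtained are moderate, so a suitable $K_1$ exists.
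\end{proof}

\subsection{Short List}\label{app:net}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Write $\alpha=\alpha_{R'}$. Lemma~\ref{lem:spanner}, applied to $\cK\cap C$, gives $c_0\in\cK\cap C$ such that $c_0-\alpha(s-c_0)\in\cK$ for all $s\in\cK\cap C$. Compute a decomposition $c_0=\sum_io_i$ with $o_i\in\conv Z_i$, and let
\[
M=(\cK-c_0)\cap(c_0-\cK).
\]
This is a symmetric oracle polytope. Apply Lemma~\ref{lem:spanner} to $M$, and let $|\cdot|$ be the maximum norm on the span of $M$ with respect to the resulting basis. The basis vectors lie in $M-M=2M$. Hence
\begin{equation}\label{eq:sandwich}
\{y:|y|\le1/(2R')\}\subseteq M\subseteq\{y:|y|\le2^{R'}\}.
\end{equation}

\emph{Every solution is short.} Let $(q_i^*)$ be a choice with sum $s^*\in C$, and put $v_i=q_i^*-o_i$. For every $I\subseteq[n]$ we have $c_0+v(I)\in\cK$. For the complement of $I$ this says that $c_0+(s^*-c_0)-v(I)\in\cK$. Combine this point, with weight $\alpha/(1+\alpha)$, and $c_0-\alpha(s^*-c_0)$, with weight $1/(1+\alpha)$. The result is
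\[
c_0-\frac\alpha{1+\alpha}v(I)\in\cK.
\]
Consequently $v(I)\in(2/\alpha)M$ for every $I$. In particular, each $v_i$ lies in the span of $M$. Splitting the indices by the sign of each coordinate gives
\[
\sum_i\bigl(|v_i|+1/n\bigr)\le C_0:=R'2^{R'+2}/\alpha+1=2^{O(R')}.
\]

\emph{The dynamic program.} Place the indices at the leaves of a binary tree of height $h_0=\lceil\log_2n\rceil$. A \emph{record} at a node assigns to each leaf $i$ below it a point $q_i\in Z_i$ with $q_i-o_i$ in the span of $M$, and a number $\mu_i\ge|q_i-o_i|+1/n$. Its \emph{profile} is
\[
(y,\mu)=\Bigl(\sum_i(q_i-o_i),\ \sum_i\mu_i\Bigr).
\]
Every profile satisfies $|y|\le\mu$ and $\mu\ge1/n$. We compare profiles in the maximum norm.

Put $1/\zeta=\lceil4R'C_0(h_0+1)/\omega_0\rceil$. For each power of two $\nu\in[1/(2n),2C_0]$, divide the region $\{|y|\le2\nu,\ \nu\le\mu\le2\nu\}$ into closed cubes of side $\zeta\nu$. At a leaf, store one record for each cube that contains the profile of some record. Finding it is a mixed-integer feasibility problem with $D$ integer variables. At an inner node, combine all pairs of records stored at its children, and again keep one record for each cube that is hit. The list consists of the choices stored at the root.

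Compare with the record given by $q_i^*$ and $\mu_i=|v_i|+1/n$. Let $(y^*,\mu^*)$ be the profile of its restriction to a node of height $h$. We claim that some record stored at this node has a profile within $((1+\zeta)^{h+1}-1)\mu^*$ of $(y^*,\mu^*)$. Before records are discarded, there is a candidate within $((1+\zeta)^h-1)\mu^*$. At a leaf this is the restriction itself, and at an inner node it follows by induction. The candidate has $\mu\le(1+\zeta)^h\mu^*\le2C_0$, so its profile lies in one of the cubes. The record kept for that cube differs from it by at most $\zeta\nu\le\zeta(1+\zeta)^h\mu^*$. This proves the claim.

At the root we obtain a listed choice whose sum $s'$ satisfies
\[
|s^*-s'|\le2\zeta(h_0+1)C_0\le\omega_0/(2R').
\]
By~\eqref{eq:sandwich}, $s^*-s'\in\omega_0M$, which is the assertion.

There are $O(\log(nC_0))\,(4/\zeta)^{R'+1}$ cubes, and the work at each node is polynomial in this number and the input length, apart from the factor for $D$ integer variables. Since $(h_0+1)^{O(R')}\le(R'+1)^{O(R')}n$, the running time is as stated.
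\end{proof}

\end{document}
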